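# A leave-*p*-out proof of the risk bound for kernel ridge regression under covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Ma, Pathak and Wainwright, a high-probability bound on the target risk of kernel ridge regression (KRR) when the likelihood ratio between target and source is bounded. We give a short, self-contained proof with the same constants, the same range of regularization parameters, and a failure probability that is never larger. The proof uses neither matrix concentration nor empirical processes. It rests on a deterministic inequality: the sum of squared residuals of a noiseless ridge fit grows by at most a constant factor when a few points are deleted, even if the worst deletion is chosen separately for each residual. Exchangeability turns this into a moment bound that controls both bias and variance. We also give short proofs of the accompanying lower bound and of the guarantee for truncated reweighted KRR.

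## 1 Introduction

A regression function is often fitted on one population and used on another. Under *covariate shift*, the two populations have different covariate distributions but the same regression function. Ma, Pathak and Wainwright [10] determined the cost of such a shift when the regression function lies in a reproducing kernel Hilbert space (RKHS). Their main upper bound [10, Theorem 1] shows that, for likelihood ratios bounded by $B$, suitably tuned KRR performs as if it had about $n/B$ samples from the target.

Their proof shows that the regularized sample covariance dominates half of its population counterpart in every direction at once. This step uses an operator Bernstein inequality [11], and the noise is then handled by a Hanson–Wright inequality in Hilbert space [3]. Yet the theorem concerns only one regression function. Is uniform control of the covariance needed? If not, what can replace it?

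### 1.1 Contributions and overview

We prove the theorem, restated as Theorem 1 below, without any such control. The new ingredient is Lemma 1, which bounds the moments of the out-of-sample error of KRR on noiseless data from one fixed function. Its proof consists of a resolvent identity, the Cauchy–Schwarz inequality and exchangeability. Applying it to the regression function bounds the bias, and applying it to the kernel eigenfunctions bounds the variance.

The argument also replaces the prefactor $28\kappa^2/\lambda$ in the failure probability by $\min\{2,28\kappa^2/\lambda\}$. The bound therefore remains informative in cases where the covariance comparison used in [10] fails with probability tending to one.

For completeness, Theorems 2 and 3 treat the lower bound and the reweighted estimator of [10]. Their proofs use standard methods and are not needed for Theorem 1.

### 1.2 Related work

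The closest work in method is that of Mourtada and Rosasco [12], who bound the expected risk of ridge regression without covariate shift. They use one extra sample point, exchangeability, the Sherman–Morrison identity and operator convexity, and they remark that such arguments generally do not give deviation bounds. We follow their strategy with $p$ extra points. The additional step, which makes high moments accessible, is to maximize each residual over all deletions before summing.

Expressing moments of a risk through fresh sample points is an old device, used for instance in scenario optimization [1]. Hanneke and Kontorovich [7] combine a different deletion argument with a ghost sample to analyze support vector machines. The Gaussian linearization in Lemma 2 is also standard; see Hsu, Kakade and Zhang [8].

For analyses of KRR based on covariance concentration, see Caponnetto and De Vito [2] and Hsu, Kakade and Zhang [9]. Later work on covariate shift treats misspecified models [6], selection of $\lambda$ by pseudo-labels [13], general losses [5] and spectral algorithms [4]. We are not aware of an earlier proof of Theorem 1 that avoids concentration inequalities for operators and empirical processes.

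**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathcal H}$ for the RKHS inner product and norm, and $\|\cdot\|_P$, $\|\cdot\|_Q$ for the norms of $L^2(P)$, $L^2(Q)$. For a random variable $Y$, let $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. The operator $v\otimes v$ maps $f$ to $\langle v,f\rangle v$, and $[n]=\{1,\dots,n\}$.

## 2 Background and problem formulation

### 2.1 Regression under covariate shift

We observe $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim P$ and $y_i=f^\star(x_i)+w_i$. The noise is sub-Gaussian: $\mathbb E[e^{tw_i}\mid x_i]\le e^{\sigma^2t^2/2}$ for all real $t$. Error is measured in $L^2(Q)$, where the target $Q$ has likelihood ratio $\rho=dQ/dP$ with respect to the source $P$. The pair $(P,Q)$ is *$B$-bounded* if $\rho\le B$. In that case $\|f\|_Q^2\le B\|f\|_P^2$ for every $f$.

### 2.2 Kernels and eigenvalues

We assume that $f^\star$ belongs to an RKHS $\mathcal H$ whose kernel satisfies $K(x,x)\le\kappa^2$. With $K_x=K(x,\cdot)$, we have $f(x)=\langle f,K_x\rangle$ and $\|K_x\|_{\mathcal H}\le\kappa$.

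As in [10], the kernel has an expansion $K(x,x')=\sum_j\mu_j\phi_j(x)\phi_j(x')$, with $\mu_1\ge\mu_2\ge\dots\ge0$ and $\{\phi_j\}$ orthonormal in $L^2(Q)$. Sums over $j$ omit zero eigenvalues. The functions $e_j=\sqrt{\mu_j}\,\phi_j$ form an orthonormal basis of $\mathcal H$, and
$$
\|f\|_Q^2=\sum_j\mu_j\langle f,e_j\rangle^2,\qquad \sum_j\mu_j\le\kappa^2. \tag{1}
$$
The effective dimension at level $t>0$ is $\mathcal N(t)=\sum_j\mu_j/(\mu_j+t)$.

### 2.3 Unweighted and reweighted estimators

The KRR estimate with parameter $\lambda>0$ is
$$
\widehat f_\lambda=\arg\min_{f\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2\Big\}.
$$
The reweighted estimate $\widehat f^{\,\mathrm{rw}}_\lambda$ with truncation level $\tau$ is obtained by multiplying the $i$th squared error by $\omega_i=\min\{\rho(x_i),\tau\}$.

## 3 Analysis for bounded likelihood ratios

### 3.1 The upper bound for unweighted kernel ridge regression

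**Theorem 1.** *Let $(P,Q)$ be $B$-bounded and let $\lambda\ge10\kappa^2/n$. Then*
$$
\|\widehat f_\lambda-f^\star\|_Q^2\le
\underbrace{4\lambda B\|f^\star\|_{\mathcal H}^2}_{\mathbf b^2}
+\underbrace{80\,\sigma^2B\,\frac{\log n}{n}\sum_j\frac{\mu_j}{\mu_j+\lambda B}}_{\mathbf v} \tag{2}
$$
*with probability at least*
$$
1-\min\Big\{2,\frac{28\kappa^2}{\lambda}\Big\}\,e^{-n\lambda/(16\kappa^2)}-n^{-10}.
$$

The proof is in Section 5.1. Keeping only the second entry of the minimum gives exactly [10, Theorem 1], so the rates derived there for finite-rank kernels and polynomial eigenvalue decay follow unchanged.

An example shows what is gained by avoiding the covariance comparison. Let $P=Q$ be uniform on $[d]$, let $K(x,x')=\mathbf 1\{x=x'\}$, and take $n=2Ld$ and $\lambda=1/(2d)$ for a large fixed integer $L$. The proof in [10] requires $\widehat\Sigma+\lambda I\succeq\frac12(\Sigma+\lambda I)$, where $\widehat\Sigma$ and $\Sigma=I/d$ are the sample and population covariances. This fails whenever some point of $[d]$ is unobserved, which happens with probability tending to one as $d\to\infty$. Theorem 1 still gives (2) with probability at least $1-2e^{-L/16}-n^{-10}$.

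The proof also gives a bound in expectation. Unlike the one in the appendix of [10], it needs no logarithm in the condition on $\lambda$.

**Corollary 1.** *If $(P,Q)$ is $B$-bounded and $\lambda\ge4\kappa^2/n$, then*
$$
\mathbb E\|\widehat f_\lambda-f^\star\|_Q^2\le\frac49\lambda B\|f^\star\|_{\mathcal H}^2+\frac{73}{36}\,\frac{\sigma^2B}{n}\,\mathcal N(\lambda B).
$$

*Proof.* By the decomposition (4) below, the left side is at most $\mathbb E T_1+\sigma^2\,\mathbb E T_2$. Apply the bounds (5), which hold for every $\lambda>0$, and Lemma 1 with $p=1$. ∎

### 3.2 A matching lower bound

Let $d(\delta)=\min\{j\ge1:\mu_j\le\delta^2\}$. The eigenvalues are *regular* if $\sum_{j>d(\delta)}\mu_j\le c\,d(\delta)\delta^2$ for all $\delta>0$, in which case $\mathcal N(\delta^2)\le(1+c)\,d(\delta)$. For such eigenvalues, (2) with $\lambda=\delta^2/B$ matches the following version of [10, Theorem 2] up to a logarithm.

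**Theorem 2.** *Let the noise be $N(0,\sigma^2)$ with $\sigma>0$. For each $B\ge1$ there are a $B$-bounded pair and an orthonormal system $\{\phi_j\}$ in $L^2(Q)$ such that, for every summable eigenvalue sequence with $\mu_1\ge\sigma^2B/n$,*
$$
\inf_{\widehat f}\ \sup_{\|f^\star\|_{\mathcal H}\le1}\mathbb E\|\widehat f-f^\star\|_Q^2\ge\frac1{32}\inf_{\delta>0}\Big\{\delta^2+\sigma^2B\frac{d(\delta)}n\Big\}.
$$

The proof is in Appendix A. Some condition on $\mu_1$, left implicit in [10], is necessary: the zero estimator has risk at most $\mu_1$, whereas the infimum on the right is at least $\sigma^2B/n$.

## 4 Unbounded likelihood ratios

We next assume only that $\mathbb E_P[\rho^2]\le V^2$, and consider the reweighted estimate with $\tau=\sqrt{nV^2}$.

**Theorem 3.** *Suppose that $\|\phi_j\|_\infty\le1$ for all $j$ and that $\sigma^2\ge\kappa^2\|f^\star\|_{\mathcal H}^2>0$. There is a universal constant $C$ such that, whenever*
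$$
\lambda\|f^\star\|_{\mathcal H}^2\ge C\sigma^2V^2\,\mathcal N(\lambda)\,\frac{\log^2n}{n},
$$
*we have $\|\widehat f^{\,\mathrm{rw}}_\lambda-f^\star\|_Q^2\le3\lambda\|f^\star\|_{\mathcal H}^2$ with probability at least $1-8n^{-10}$.*

The proof is in Section 5.2. This statement implies [10, Theorem 4], which gives the bound $\delta^2+3\lambda\|f^\star\|_{\mathcal H}^2$ under the conditions
$$
\lambda\|f^\star\|_{\mathcal H}^2\ge\frac{\delta^2}3,\qquad
c_0\sqrt{\frac{\sigma^2V^2\log^3n}{n}\,\Psi}\le\frac{\delta^2}2,\qquad
\Psi=\sum_j\min\{\delta^2,\mu_j\|f^\star\|_{\mathcal H}^2\},
$$
where $\delta>0$ and $c_0$ is a large universal constant. Indeed, the first condition gives $\mathcal N(\lambda)\le3\Psi/\delta^2$. The second then gives $\sigma^2V^2\mathcal N(\lambda)\log^3(n)/n\le9\lambda\|f^\star\|_{\mathcal H}^2/(4c_0^2)$, which implies our hypothesis with a logarithm to spare.

## 5 Proofs

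Theorems 1 and 3 are vacuous for $n=1$, so in their proofs we take $n\ge2$.

### 5.1 Proof of Theorem 1

Put $\gamma=n\lambda$, and extend the covariates to an i.i.d. sequence $x_1,x_2,\dots$ from $P$. For a finite index set $S$ and $u\in\mathcal H$, define
$$
R_S=\Big(I+\frac1\gamma\sum_{i\in S}K_{x_i}\otimes K_{x_i}\Big)^{-1},\qquad
D_S(u)=\min\Big\{\tfrac14\|u\|_{\mathcal H}^2,\ \langle u,R_Su\rangle\Big\}.
$$
We have $0\prec R_S\preceq I$, and both $R_S$ and $D_S(u)$ decrease as $S$ grows. Since $\sum_{i\in S}K_{x_i}\otimes K_{x_i}=\gamma(R_S^{-1}-I)$ and $r-r^2\le\min\{\frac14,r\}$,
$$
\sum_{i\in S}(R_Su)(x_i)^2=\gamma\langle u,(R_S-R_S^2)u\rangle\le\gamma D_S(u). \tag{3}
$$

We drop the subscript when $S=[n]$. The function $Ru$ is the residual of KRR fitted to noiseless values of $u$, and (3) says that its mean square on the sample is at most $\lambda D(u)$. The first lemma says that nearly the same holds out of sample. Define
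$$
\Delta(u)=\frac{\|Ru\|_P^2}{\lambda D(u)}\quad\text{for }u\ne0,\qquad\Delta(0)=0.
$$

**Lemma 1.** *For every fixed $u\in\mathcal H$ and every integer $1\le p\le\gamma/(4\kappa^2)$, we have $\|\Delta(u)\|_{L^p}\le16/9$.*

The second lemma handles the noise.

**Lemma 2.** *Let $n\ge2$, let $w_1,\dots,w_n$ be independent and sub-Gaussian with variance proxy $\sigma^2$, and let $v_1,\dots,v_n$ be fixed vectors in a Hilbert space. With probability at least $1-n^{-10}$,*
$$
\Big\|\sum_iw_iv_i\Big\|^2\le26\,\sigma^2\log n\sum_i\|v_i\|^2 .
$$

These are proved in Sections 5.1.2 and 5.1.3. We first deduce the theorem. The normal equations give
$$
\widehat f_\lambda-f^\star=-Rf^\star+\frac1\gamma\sum_{i=1}^nw_iRK_{x_i}. \tag{4}
$$
Set $T_1=\|Rf^\star\|_Q^2$ and $T_2=\gamma^{-2}\sum_{i=1}^n\|RK_{x_i}\|_Q^2$. Let $\overline\Delta$ be the average of the variables $\Delta(e_j)$ with deterministic weights proportional to $\mu_j/(\mu_j+\lambda B)$. We show in Section 5.1.1 that, for every sample,
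$$
\text{(a)}\quad T_1\le\tfrac14\lambda B\|f^\star\|_{\mathcal H}^2\,\Delta(f^\star),\qquad
\text{(b)}\quad T_2\le\frac Bn\,\mathcal N(\lambda B)\,\big(\overline\Delta+\tfrac14\big). \tag{5}
$$

Apply Lemma 2 in $L^2(Q)$, conditionally on the covariates, and then use (5) and the Cauchy–Schwarz inequality. With probability at least $1-n^{-10}$,
$$
\|\widehat f_\lambda-f^\star\|_Q^2\le\Big(\sqrt{T_1}+\sqrt{26\,\sigma^2T_2\log n}\Big)^2\le(\mathbf b^2+\mathbf v)\,Y,
\qquad Y=\tfrac1{16}\Delta(f^\star)+\tfrac{26}{80}\big(\overline\Delta+\tfrac14\big).
$$
Take $p=\lfloor\gamma/(4\kappa^2)\rfloor\ge2$. Lemma 1 and the triangle inequality in $L^p$ give
$$
\|Y\|_{L^p}\le\tfrac19+\tfrac{26}{80}\cdot\tfrac{73}{36}<0.771<e^{-1/4}.
$$
By Markov's inequality, $\mathbb P(Y>1)\le e^{-p/4}\le2e^{-n\lambda/(16\kappa^2)}$.

This proves the theorem unless $28\kappa^2/\lambda<2$. In that case $\|Ru\|_P^2\le\kappa^2\|Ru\|_{\mathcal H}^2\le4\kappa^2D(u)$ shows that $\Delta(u)\le1$ for all $u$, so $Y\le1$ for every sample. ∎

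#### 5.1.1 Proof of the bounds (5)

Since the pair is $B$-bounded,
$$
\|Ru\|_Q^2\le\lambda B\,\Delta(u)D(u). \tag{6}
$$
Taking $u=f^\star$ and using $D(f^\star)\le\frac14\|f^\star\|_{\mathcal H}^2$ gives (a).

For (b), take $u=e_j$. By (1) and (6),
$$
\mu_jD(e_j)^2\le\mu_j\langle Re_j,e_j\rangle^2\le\|Re_j\|_Q^2\le\lambda B\,\Delta(e_j)D(e_j).
$$
Divide by $D(e_j)>0$ and add the inequality $\lambda BD(e_j)\le\lambda B/4$ to obtain
$$
(\mu_j+\lambda B)\,D(e_j)\le\lambda B\big(\Delta(e_j)+\tfrac14\big).
$$
Since $\langle RK_{x_i},e_j\rangle=(Re_j)(x_i)$, equations (1) and (3) now give
$$
T_2=\frac1{\gamma^2}\sum_j\mu_j\sum_{i=1}^n(Re_j)(x_i)^2
\le\frac1\gamma\sum_j\mu_jD(e_j)
\le\frac Bn\sum_j\frac{\mu_j}{\mu_j+\lambda B}\big(\Delta(e_j)+\tfrac14\big),
$$
which is (b). ∎

#### 5.1.2 Proof of Lemma 1

Assume $u\ne0$, and write $G=R_{[n+p]}$ and $D_+=D_{[n+p]}(u)$. For $i\in[n+p]$, let $m_i$ be the largest squared residual at $x_i$ over all ways of deleting $p$ points:
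$$
m_i=\max_{S\subset[n+p],\ |S|=n}(R_Su)(x_i)^2,\qquad M=\sum_{i=1}^{n+p}m_i .
$$

**Step 1: A deterministic bound on $M$.** For each such $S$, the identity $R_S=G+G(G^{-1}-R_S^{-1})R_S$ gives
$$
R_Su=Gu+\frac1\gamma\sum_{l\in[n+p]\setminus S}(R_Su)(x_l)\,GK_{x_l}.
$$
Evaluate at $x_i$, use $(a+b)^2\le\frac43a^2+4b^2$, and apply Cauchy–Schwarz to the sum, which has $p$ terms. Bounding $(R_Su)(x_l)^2$ by $m_l$ and extending the sum to all $l$ removes the dependence on $S$, so
$$
m_i\le\frac43(Gu)(x_i)^2+\frac{4p}{\gamma^2}\sum_{l=1}^{n+p}m_l\,(GK_{x_l})(x_i)^2 .
$$
Now sum over $i\in[n+p]$. By (3), we have $\sum_i(Gu)(x_i)^2\le\gamma D_+$ and $\sum_i(GK_{x_l})(x_i)^2\le\gamma\kappa^2/4$. Hence
$$
M\le\frac43\gamma D_++\frac{p\kappa^2}{\gamma}M\le\frac43\gamma D_++\frac M4,
$$
and so $M\le\frac{16}9\gamma D_+$.

**Step 2: Exchangeability.** The variables $t_i=m_i/(\lambda D_+)$ are nonnegative, and their sum is at most $16n/9$ by Step 1. They are exchangeable, because permuting $x_1,\dots,x_{n+p}$ permutes them in the same way.

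The points $x_{n+1},\dots,x_{n+p}$ are independent of each other and of $R$, and $D(u)\ge D_+$. Therefore
$$
\mathbb E\,\Delta(u)^p
=\mathbb E\prod_{i=n+1}^{n+p}\frac{(Ru)(x_i)^2}{\lambda D(u)}
\le\mathbb E\prod_{i=n+1}^{n+p}t_i
\le\frac1{n^p}\,\mathbb E\Big(\sum_{i=1}^{n+p}t_i\Big)^p
\le\Big(\frac{16}9\Big)^p .
$$
The second inequality holds because the expansion of $(\sum_it_i)^p$ contains $(n+p)!/n!\ge n^p$ products with distinct indices, all with the same expectation. ∎

#### 5.1.3 Proof of Lemma 2

Apart from trivial cases, we may rescale so that $\sigma=1$ and $\sum_i\|v_i\|^2=1$. Let $\{b_k\}$ be an orthonormal basis of the span of the $v_i$, and put
$$
a_k=\sum_i\langle v_i,b_k\rangle^2,\qquad Z_k=a_k^{-1/2}\sum_iw_i\langle v_i,b_k\rangle .
$$
Then $W=\|\sum_iw_iv_i\|^2$ equals the convex combination $\sum_ka_kZ_k^2$, and each $Z_k$ is sub-Gaussian with variance proxy $1$. With $g$ an independent standard normal variable,
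$$
\mathbb E e^{0.45Z_k^2}=\mathbb E e^{\sqrt{0.9}\,gZ_k}\le\mathbb E e^{0.45g^2}=\sqrt{10}.
$$
By convexity, $\mathbb E e^{0.45W}\le\sqrt{10}$. Hence $\mathbb P(W>26\log n)\le\sqrt{10}\,n^{-11.7}\le n^{-10}$, since $2^{1.7}>\sqrt{10}$. ∎

### 5.2 Proof of Theorem 3

Following Caponnetto and De Vito [2], we work in the norm $\|f\|_\lambda^2=\|f\|_Q^2+\lambda\|f\|_{\mathcal H}^2$. Tensor products and Hilbert–Schmidt norms in this proof refer to the corresponding inner product.

Write $N=\mathcal N(\lambda)$ and $F=\|f^\star\|_{\mathcal H}$. The functions $\sqrt{\mu_j/(\mu_j+\lambda)}\,\phi_j$ form an orthonormal basis for this norm, so $f(x)=\langle f,\psi_x\rangle_\lambda$ for a vector $\psi_x$ with $\|\psi_x\|_\lambda^2\le N$. Since $\lambda N\le\kappa^2\le\sigma^2/F^2$, the hypothesis on $\lambda$ implies
$$
\varepsilon:=\frac{VN\log n}{\sqrt n}\le C^{-1/2}.
$$

**Controlling the weights and the noise.** Each $\omega_i^2/\tau^2$ lies in $[0,1]$ and has mean at most $1/n$. Thus $\mathbb E\exp(\sum_i\omega_i^2/\tau^2)\le(1+2/n)^n\le e^2$, and with probability at least $1-n^{-10}$,
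$$
\sum_{i=1}^n\omega_i^2\le13\,nV^2\log n. \tag{7}
$$
By Lemma 2, the vector $\xi=\frac1n\sum_iw_i\omega_i\psi_{x_i}$ then satisfies $\|\xi\|_\lambda^2\le338\,\lambda F^2/C$ with probability at least $1-2n^{-10}$.

**Controlling the design.** Let $A=\frac1n\sum_i\omega_i\,\psi_{x_i}\otimes\psi_{x_i}$, whose $i$th term has Hilbert–Schmidt norm at most $\omega_iN/n$. Let $A'$ be an independent copy. Multiplying the $n$ terms of $A-A'$ by independent random signs does not change its law. Lemma 2 applied to these signs, together with (7) for both samples, gives
$$
\mathbb P\big(\|A-A'\|_{\mathrm{HS}}>37\varepsilon\big)\le3n^{-10}.
$$
Also $\mathbb E\|A'-\mathbb EA\|_{\mathrm{HS}}^2\le V^2N^2/n$, so $\|A'-\mathbb EA\|_{\mathrm{HS}}\le3\varepsilon$ with probability at least $1/2$, independently of $A$. It follows that $\mathbb P(\|A-\mathbb EA\|_{\mathrm{HS}}>40\varepsilon)\le6n^{-10}$.

For the truncation, $(\rho-\tau)_+\le\rho^2/\tau$ shows that every $h\in\mathcal H$ satisfies
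$$
\|h\|_Q^2-\langle h,(\mathbb EA)h\rangle_\lambda=\mathbb E_P[(\rho-\tau)_+h^2]\le\frac{V^2N}\tau\|h\|_\lambda^2\le2\varepsilon\|h\|_\lambda^2 .
$$

**Completing the proof.** Let $h=\widehat f^{\,\mathrm{rw}}_\lambda-f^\star$. With probability at least $1-8n^{-10}$, the bound on $\xi$ holds and
$$
(1-42\varepsilon)\|h\|_\lambda^2\le\langle h,Ah\rangle_\lambda+\lambda\|h\|_{\mathcal H}^2
=\langle\xi,h\rangle_\lambda-\lambda\langle f^\star,h\rangle
\le\big(\|\xi\|_\lambda+\sqrt\lambda F\big)\|h\|_\lambda .
$$
The equality is the first-order optimality condition in the direction $h$. For large $C$, we have $42\varepsilon\le\frac14$ and $\|\xi\|_\lambda\le\frac14\sqrt\lambda F$. Therefore $\|h\|_Q^2\le\|h\|_\lambda^2\le\frac{25}9\lambda F^2\le3\lambda F^2$. ∎

## 6 Discussion

The high-probability bound for unweighted KRR needs control of the sample in only one direction at a time. Lemma 1 supplies this control in $L^p$, so the directions can be combined by the triangle inequality without a union bound. The covariate shift enters only through (6), and hence only through the inequality $\|f\|_Q^2\le B\|f\|_P^2$ on $\mathcal H$.

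Two questions remain. First, the exchangeability step applies to any symmetric learning rule, whereas the deterministic step uses the squared loss. It would be useful to know which other losses admit a similar bound on worst-case deletions. Second, our proof of Theorem 3 still uses bounded eigenfunctions, and we do not know whether a deletion argument can remove this assumption.

## References

[1] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 2008.

[2] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.

[3] X. Chen and Y. Yang. Hanson–Wright inequality in Hilbert spaces with application to K-means clustering for non-Euclidean data. *Bernoulli* 27, 2021.

[4] J. Fan, Z.-C. Guo and L. Shi. Spectral algorithms under covariate shift. arXiv:2504.12625, 2025.

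[5] X. Feng, X. He, C. Wang, C. Wang and J. Zhang. Towards a unified analysis of kernel-based methods under covariate shift. arXiv:2310.08237, 2023.

[6] D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris and M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020, 2023.

[7] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[8] D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, 2012.

[9] D. Hsu, S. M. Kakade and T. Zhang. Random design analysis of ridge regression. *Found. Comput. Math.* 14, 2014.

[10] C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.* 51, 2023. arXiv:2205.02986.

[11] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.

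[12] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[13] K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160, 2023.

## Appendix A: Proof of Theorem 2

We use the instance from [10], with Assouad's method in place of a packing argument. Let $Q$ be uniform on $\{\pm1\}^{\mathbb N}$ and let $\phi_j$ be the $j$th coordinate. Let $P$ draw from $Q$ with probability $1/B$ and return the zero sequence otherwise.

Put $\eta=\sigma^2B/n$, and let $k\ge1$ be the largest integer with $\mu_k\ge k\eta$. The functions $f_\theta=\sum_{j\le k}\theta_j\phi_j$ with $\theta\in\{\pm\sqrt\eta/2\}^k$ lie in the unit ball of $\mathcal H$.

If $\theta$ and $\theta'$ differ only in coordinate $j$, the laws of the corresponding samples have Kullback–Leibler divergence $n\eta/(2\sigma^2B)=\frac12$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $\frac12$. Since $(t-\theta_j)^2+(t-\theta_j')^2\ge\eta/2$ for every $t$, any estimate of this coordinate has mean squared error at least $\eta/8$ on average over the two laws.

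Averaging over $\theta$ and summing over $j\le k$, Bessel's inequality shows that the minimax risk is at least $k\eta/8$. Finally, for $\delta^2=(k+1)\eta$, the maximality of $k$ gives $d(\delta)\le k+1$. Hence $\delta^2+\eta\,d(\delta)\le4k\eta$, which proves the claim. ∎
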